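\documentclass[journal,onecolumn]{IEEEtran}
\usepackage{amsmath,amssymb,amsthm,cite,algorithm,algpseudocode}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{assumption}{Assumption}
\newtheorem{corollary}{Corollary}
\newtheorem{remark}{Remark}
\newcommand\mE{\mathbb{E}}
\newcommand\mR{\mathbb{R}}
\newcommand\cO{\mathcal{O}}
\newcommand\tO{\widetilde{\mathcal{O}}}
\newcommand\cE{\mathcal{E}}
\newcommand\rt{\operatorname{rt}(\mathcal{G})}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\dist}{dist}

\begin{document}
\title{A Cube-Root Law for Decentralized Stochastic Quasi-Newton Methods}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We determine how much learned curvature can speed up decentralized learning when each of $n$ nodes holds $m$ convex samples and evaluates one sample gradient per time step. For quadratic samples in dimension $d$ with condition number $\kappa$, the optimal number of steps over all randomized algorithms is, up to logarithmic factors,
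\[
m+\min\Big\{d,\ \sqrt{m\kappa/n}+\min\big\{\sqrt{\kappa},\,(\kappa d/n)^{1/3}\big\}\Big\}.
\]
Thus the term $\sqrt\kappa$ of accelerated methods, which does not decrease with $n$, can be replaced by $(\kappa d/n)^{1/3}$. This is achieved by a variance-reduced quasi-Newton method whose nodes deliberately query different points, and we prove that such disagreement is necessary. The cube-root bound extends to arbitrary smooth convex samples, with one additive term that measures the distance of the global cost from a quadratic and cannot be removed. The method can be run with $d$-dimensional messages between neighbors, with the Hessian inverse approximation stored in pieces across the network.
\end{abstract}

\section{Introduction}
Training a model on data held by many devices leads to the problem
\begin{equation}\label{eq:problem}
x^*=\arg\min_{x\in\mR^d}F(x)\triangleq\frac1n\sum_{i=1}^nf_i(x),\qquad f_i(x)\triangleq\frac1m\sum_{l=1}^mf_{i,l}(x).
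\end{equation}
The $n$ devices are the nodes of a connected graph, and only node $i$ can evaluate the sample costs $f_{i,l}$. The samples are convex and $L$-smooth, $F$ is $\mu$-strongly convex, and $\kappa=L/\mu$. We measure \emph{time} in steps, in each of which every node evaluates at most one sample gradient.

Zhang, Liu, So and Ling \cite{partI,partII} proposed to solve \eqref{eq:problem} with quasi-Newton matrices that need no more samples or messages per iteration than a first-order method. They observe large gains in experiments, but note that their analysis does not improve the dependence on $\kappa$ \cite[Remark 1]{partI}. This leaves a basic question. With the per-iteration budget of a first-order method, can learned curvature provably save time, and how much?

\subsection{Decentralized Deterministic Algorithms}
Methods that move in the span of observed gradients need order $\sqrt\kappa$ gradient steps and $\Delta\sqrt\kappa$ communication rounds, where $\Delta$ is the diameter of the graph \cite{scaman}. Distributed Newton methods use fewer rounds, but compute local Hessians or solve local subproblems \cite{fednl,daneshmand,spag}. With gradients alone, the accelerated quasi-Newton method of \cite{jiang} provably overtakes acceleration only after at least order $d$ full gradients.

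Using spare processors to compute different Hessian columns goes back at least to \cite{byrd}. There, every processor can evaluate the whole cost. In \eqref{eq:problem}, a single column of the global Hessian already involves every node.

\subsection{Decentralized Stochastic Algorithms}
Accelerated variance reduction solves \eqref{eq:problem} in time $\tO(m+\sqrt{m\kappa})$ \cite{lilinfang,adfs}. Mini-batch Katyusha \cite{katyusha}, run over a spanning tree, takes $\tO(m+\sqrt{m\kappa/n}+\sqrt\kappa)$. Additional nodes do not reduce the last term. The guarantees for stochastic quasi-Newton methods in \cite{gower,partI} do not reduce it either. To our knowledge, no previous method for \eqref{eq:problem} has a worst-case time bound below $\min\{\sqrt\kappa,d\}$, even for quadratics and arbitrarily large $n$.

We show that the right term is $(\kappa d/n)^{1/3}$. The network can learn the Hessian, up to a constant factor and a ridge $\lambda I$, from $\tO(dL/\lambda)$ gradient differences \emph{in total}, however different the nodes are. This takes $\tO(1+dL/(n\lambda))$ steps and leaves a condition number $\cO(\lambda/\mu)$. Balancing $dL/(n\lambda)$ against $\sqrt{\lambda/\mu}$ gives the cube root. Curvature therefore starts to pay at $\kappa\approx(d/n)^2$ instead of $\kappa\approx d^2$. We also prove that no randomized algorithm does better, for any $n,m,d,\kappa$. Table \ref{tab} compares the bounds.

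\begin{table}[h]
\centering
\caption{Cost of solving \eqref{eq:problem}, without logarithmic factors. In the first row, $b$ is the batch size and $\kappa_H$ the condition number of the quasi-Newton matrices. The mixing matrix has second singular value $\sigma$. The second row assumes strongly convex local costs. The quantities $R$, $T^*$ and $\rt$ are defined in Section \ref{sec:main}.}
\label{tab}
\begin{tabular}{l|c|c}
\hline
Method & Time & Communication rounds\\ \hline
Quasi-Newton framework \cite{partI} & $m+b\kappa^2\kappa_H^2/(1-\sigma^2)^2$ & $\kappa^2\kappa_H^2/(1-\sigma^2)^2$\\
Accelerated variance reduction \cite{lilinfang,adfs} & $m+\sqrt{m\kappa}$ & $\sqrt{\kappa/(1-\sigma)}$\\
Mini-batch Katyusha \cite{katyusha} & $m+\sqrt{m\kappa/n}+\sqrt\kappa$ & $\Delta\sqrt\kappa$\\ \hline
Theorems \ref{thm:upper}(a) and \ref{thm:network} & $m+\sqrt{m\kappa/n}+R$ & $\rt\,(R+d/n^{0.84})$\\
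Optimum for quadratics, Theorems \ref{thm:upper}(b) and \ref{thm:lower}(a) & $T^*$ & --\\ \hline
\end{tabular}
\end{table}

Several ingredients come from earlier work. Hessian estimation from random central differences appears in \cite{spall}, multiplicative updates of a factored preconditioner in \cite{psgd}, and a geometrically decreasing ridge in \cite{kapralov}. Giving different nodes different parts of a sketch is used for gradient compression in \cite{permk}. Our solver is a preconditioned loopless Katyusha \cite{katyusha,qian}. The lower bound starts from the Wishart posterior argument of \cite{braverman}, which treats one query at a time. For $T$ batches of $k$ queries, \cite[Lemma A.9]{novoselov} gives hard quadratics in dimension $\cO(kT^2)$, which would lead to a fourth root here. We obtain the optimal dimension $\cO(kT)$.

\textbf{Notations.} We write $N=nm$. The norm $\|\cdot\|$ is Euclidean for vectors and spectral for matrices, and $\preceq$ is the semidefinite order. The symbols $\cO$ and $\Omega$ hide absolute constants. For accuracy $\epsilon\in(0,\frac12]$ and failure probability $\delta\in(0,\frac12]$, we put $\Lambda=\ln(2Nd\kappa/(\epsilon\delta))$, and $\tO$ also hides powers of $\Lambda$. Arithmetic is exact, and constants are not optimized.

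\section{Problem Formulation and Algorithm Development}
This section fixes the model and then presents the two stages of the method.

\subsection{Problem Formulation}
The first two assumptions are those of \cite{partI}.

\begin{assumption}[Convexity and smoothness]\label{a:smooth}
Every $f_{i,l}$ is convex with an $L$-Lipschitz gradient.
\end{assumption}

\begin{assumption}[Strong convexity]\label{a:strong}
The function $F$ is $\mu$-strongly convex.
\end{assumption}

\begin{assumption}[Distance from a quadratic]\label{a:near}
There is a symmetric matrix $A$ with $\mu I\preceq A\preceq LI$ such that $x\mapsto\nabla F(x)-Ax$ is $\rho$-Lipschitz, where $0\le\rho\le L-\mu$.
\end{assumption}

Assumption \ref{a:near} only introduces a parameter, since it always holds with $A=\mu I$ and $\rho=L-\mu$. It concerns the global cost, so individual samples may be far from quadratic. A similar parameter is used in \cite{sadchikov}. We assume neither second derivatives nor similarity among the nodes. The numbers $L,\mu,\rho$ are known, and $A$ is unknown.

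In one step, each node chooses one of its samples and a point, and receives the value and the gradient there. The choices may be random and may depend on all earlier answers at all nodes. Our lower bounds thus hold even with free communication and unlimited memory. Section \ref{sec:network} accounts for these two resources in the upper bound. Given a starting point $x^0$, we call $\hat x$ an \emph{$\epsilon$-solution} if
\[
F(\hat x)-F(x^*)\le\epsilon\,\big(F(x^0)-F(x^*)\big).
\]

\subsection{A Variance-Reduced Quasi-Newton Method with Scattered Secants}
The first stage, Algorithm \ref{alg:learn}, constructs $H=SS^\top\approx(A+\lambda I)^{-1}$. It starts from a ridge so large that $A$ is negligible, and lowers the ridge by ten percent per phase. In each phase the nodes compute secants of their own samples along independently chosen directions. The directions are shaped by the current factor $S$, which keeps the variance small in the relevant norm. One Newton--Schulz step then corrects $S$. No node estimates its own Hessian, and in the cube-root regime no node has enough gradients to do so.

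\begin{algorithm}[h]
\caption{Hessian inverse approximation from scattered secants}\label{alg:learn}
\begin{algorithmic}[1]
\Require $\lambda\ge\max\{\mu,100\rho\}$; $\delta$; $x^0$.
\State Let $K$ be the least positive integer with $\lambda_0\triangleq0.9^{-K}\lambda\ge10L$.
\State Set $S_0=\lambda_0^{-1/2}I$ and $p=\lceil115200\,d\ln(16dK/\delta)\rceil$.
\For{$k=1,\dots,K$}
\State Set $S=S_{k-1}$, $\lambda_k=0.9\lambda_{k-1}$, $\beta_k=L/\lambda_k$, $b_k=\lceil\beta_kp/n\rceil$ and $Y=0\in\mR^{d\times p}$.
\State Draw the columns $z_1,\dots,z_p$ of $Z$ independently and uniformly from the sphere of radius $\sqrt d$.
\For{every node $i$ in parallel, $b_k$ times}
\State Draw $l\in\{1,\dots,m\}$ and $j\in\{1,\dots,p\}$ uniformly and independently.
\State Add $\frac12\big(\nabla f_{i,l}(x^0+Sz_j)-\nabla f_{i,l}(x^0-Sz_j)\big)$ to column $j$ of $Y$.
\EndFor
\State Set $X=S^\top YZ^\top/(nb_k)$, $C=\frac12(X+X^\top)+\lambda_kS^\top S$ and $S_k=\frac12S(3I-C)$.
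\EndFor
\State \Return $H=S_KS_K^\top$.
\end{algorithmic}
\end{algorithm}

We call $H\succ0$ a \emph{$(\nu,\ell,\hat L)$-preconditioner} if, in the norm $(v^\top H^{-1}v)^{1/2}$, the cost $F$ is $\nu$-strongly convex and $\ell$-smooth and every sample is $\hat L$-smooth. The second stage, Algorithm \ref{alg:solve}, accepts any such $H$. As in \cite{partI}, it moves along $Hv$, where $v$ is a corrected stochastic gradient with snapshot $\tau$. Its parameters are
\begin{equation}\label{eq:params}
\chi=\frac\ell\nu,\quad
b=\min\bigg\{m,\bigg\lceil\frac{m+\sqrt{m\hat L/(n\nu)}}{\sqrt\chi}\bigg\rceil\bigg\},\quad
M=\Big\lceil\frac mb\Big\rceil,\quad
\theta=\frac1{4\sqrt\chi},\quad\omega=\frac1{2M}.
\end{equation}

\begin{algorithm}[h]
\caption{Accelerated variance-reduced quasi-Newton iteration}\label{alg:solve}
\begin{algorithmic}[1]
\Require A $(\nu,\ell,\hat L)$-preconditioner $H$; $\epsilon$; $\delta$; $x=u=\tau=x^0$.
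\For{$J=\lceil8\sqrt\chi\ln(12/(\epsilon\delta))\rceil$ iterations}
\State Set $y=\theta u+\omega\tau+(1-\theta-\omega)x$.
\State Node $i$ lets $B_i$ consist of $b$ independent uniform indices if $b<m$, and of all indices if $b=m$.
\State Set $v=\nabla F(\tau)+\frac1{nb}\sum_i\sum_{l\in B_i}\big(\nabla f_{i,l}(y)-\nabla f_{i,l}(\tau)\big)$.
\State Set $u^+=(5\theta\ell u+\nu y-Hv)/(5\theta\ell+\nu)$ and $x^+=y+\theta(u^+-u)$.
\State With probability $1/M$, set $\tau^+=x$ and compute $\nabla F(\tau^+)$. Otherwise set $\tau^+=\tau$.
\State Replace $(x,u,\tau)$ by $(x^+,u^+,\tau^+)$.
\EndFor
\State \Return $x$.
\end{algorithmic}
\end{algorithm}

\section{Convergence Analysis}
This section states all the results and proves the upper bound on time.

\subsection{Preliminaries}
Convolving all samples with the same smooth probability kernel preserves Assumptions \ref{a:smooth}--\ref{a:near}. As the support of the kernel shrinks, the gradients converge uniformly. We may therefore assume second derivatives when proving non-strict inequalities whose statements involve only values and gradients.

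The next lemma is the matrix Bernstein inequality \cite[Theorem 1.6]{tropp}, applied to centered summands of norm at most $2a$ and total variance at most $sa$.

\begin{lemma}\label{lem:bern}
Let $X_1,\dots,X_s$ be independent random $d\times d$ matrices with $\|X_t\|\le a$. Suppose that $\frac1s\sum_t\mE X_tX_t^\top\preceq aI$ and $\frac1s\sum_t\mE X_t^\top X_t\preceq aI$. For $0<\eta\le1$,
\[
\Pr\Big(\Big\|\frac1s\sum_t(X_t-\mE X_t)\Big\|>\eta\Big)\le2d\exp\Big(-\frac{s\eta^2}{4a}\Big).
\]
\end{lemma}

\subsection{Main Theorems}\label{sec:main}
Define
\begin{align*}
R&=\min\big\{\sqrt\kappa,\ 1+(\kappa d/n)^{1/3}+\sqrt{\rho/\mu}\big\},\\
T^*&=m+\min\Big\{d,\ \sqrt{m\kappa/n}+\min\big\{\sqrt\kappa,(\kappa d/n)^{1/3}\big\}\Big\}.
\end{align*}

\begin{theorem}[Upper bound]\label{thm:upper}
Let Assumptions \ref{a:smooth}--\ref{a:near} hold.

(a) Take $H=I$ if $R=\sqrt\kappa$. Otherwise obtain $H$ from Algorithm \ref{alg:learn} with $\lambda=\mu\max\{1,(\kappa d/n)^{2/3}\}+100\rho$. With probability at least $1-\delta$, Algorithm \ref{alg:solve} returns an $\epsilon$-solution and the total time is
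\[
\cO\big((m+\sqrt{m\kappa/n}+R)\,\Lambda\big).
\]

(b) If all samples are quadratic, an $\epsilon$-solution can be found with probability at least $1-\delta$ in time $\cO(T^*\Lambda^2)$.
\end{theorem}

\begin{theorem}[Lower bound]\label{thm:lower}
Fix any $n,m,d\ge1$ and $L\ge\mu>0$.

(a) A randomized algorithm that finds a $10^{-3}$-solution with probability at least $3/4$ on every instance with quadratic samples satisfying Assumptions \ref{a:smooth} and \ref{a:strong} needs time $\Omega(T^*)$.

(b) A randomized algorithm that finds a $(3\sqrt\kappa)^{-1}$-solution with probability at least $3/4$ on every instance satisfying Assumptions \ref{a:smooth}--\ref{a:near} needs time $\Omega\big(\min\{\sqrt{\rho/\mu},(d/\ln(2nd))^{1/3}\}\big)$.
\end{theorem}

The bounds match for quadratics in all regimes. For general samples, Theorem \ref{thm:upper}(a) is optimal up to its logarithm, at these accuracies, whenever $d\ge\sqrt{m\kappa/n}$ and $d\ge(\rho/\mu)^{3/2}\ln(2nd)$.

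The \emph{routing number} $\rt$ of the communication graph $\mathcal G$ is the least number of rounds that suffices to realize any permutation of tokens on the nodes, when a round swaps tokens along disjoint edges. It is $\cO(\Delta)$ for paths, square grids, hypercubes and complete graphs, and $\cO(\log^2n)$ for regular expanders \cite{alon}.

\begin{theorem}[Communication and memory]\label{thm:network}
Suppose the nodes know $\mathcal G$ and share a random source. The method of Theorem \ref{thm:upper}(a) can be executed in $\tO\big(\rt(R+d/n^{0.84})\big)$ communication rounds. In each round a node sends at most $d$ real numbers, and only to neighbors. Apart from its samples and from information determined by $\mathcal G$ and the random source, each node stores $\tO(d+d^2/n^{0.84})$ real numbers.
\end{theorem}

The proofs also give the exact dependence on $\epsilon$ for $m=1$, and show that the nodes must disagree.

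\begin{corollary}[Optimal superlinear rate]\label{cor:rate}
Consider quadratic samples with $m=1$. Let $\epsilon\le10^{-3}$, $\gamma=\ln(1/\epsilon)$ and
\[
\Phi=\min\big\{\gamma\sqrt\kappa,\ (\gamma^2\kappa d/n)^{1/3},\ d\big\}.
\]
If $\Phi/\gamma$ exceeds a suitable absolute constant, the optimal time for finding an $\epsilon$-solution with probability $3/4$ is $\Omega(\Phi)$ and $\cO(\Phi\ln(2d\kappa))$.
\end{corollary}

In the middle regime, the number of correct digits after $T$ steps therefore grows like $T^{3/2}\sqrt{n/(\kappa d)}$, up to logarithmic factors.

\begin{corollary}[Disagreement is necessary]\label{cor:agree}
Suppose that, whenever all samples are identical, an algorithm queries at most $k$ new points per iteration in the whole network. If it has the guarantee in Theorem \ref{thm:lower}(a), it needs at least $\lfloor c\min\{\sqrt\kappa,d/k\}\rfloor$ iterations for every $n$, where $c>0$ is an absolute constant.
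\end{corollary}

\begin{remark}
With identical samples and a common initialization, the nodes in the DFP and BFGS methods of \cite{partI,partII} have identical iterates. Corollary \ref{cor:agree} applies with $k=1$, so no sharper analysis of those methods can beat $\min\{\sqrt\kappa,d\}$. For a concrete comparison, take quadratics on a hypercube with $m=1$ and $n=d=\kappa$. Those methods need $\Omega(\kappa^{1/2})$ iterations. Ours uses $\tO(\kappa^{1/3})$ steps and communication rounds, and stores $\tO(d^{0.16})$ vectors per node.
\end{remark}

\subsection{Proof of the Upper Bound}
Step I bounds the moments of a random secant. Steps II and III analyze the two algorithms. Step IV combines them and treats very ill-conditioned quadratics.

\subsubsection{\bf Step I}
For a fixed matrix $S$, define
\begin{gather*}
g_{i,l}(z)=\tfrac12S^\top\big(\nabla f_{i,l}(x^0+Sz)-\nabla f_{i,l}(x^0-Sz)\big),\\
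\bar g(z)=\frac1N\sum_{i,l}g_{i,l}(z),\qquad\Gamma(z)=\frac1N\sum_{i,l}g_{i,l}(z)g_{i,l}(z)^\top.
\end{gather*}

\begin{lemma}\label{lem:moments}
Suppose that every $z\mapsto f_{i,l}(x^0+Sz)$ is $\beta$-smooth and that $z\mapsto F(x^0+Sz)$ is $2$-smooth. For $z$ uniform on the sphere of radius $\sqrt d$,
\begin{gather}
\|g_{i,l}(z)\|\le\beta\sqrt d,\qquad\|\bar g(z)\|\le2\sqrt d,\qquad\tr\Gamma(z)\le2\beta d,\label{eq:pointwise}\\
\mE\,\Gamma(z)\preceq4\beta I,\qquad\mE\,\bar g(z)\bar g(z)^\top\preceq8I,\label{eq:cov}\\
\big\|\mE\,\bar g(z)z^\top-S^\top AS\big\|\le\rho\|S\|^2.\label{eq:bias}
\end{gather}
\end{lemma}

\begin{proof}
The Jacobian of $g_{i,l}$ is
\[
J_{i,l}(z)=\tfrac12S^\top\big(\nabla^2f_{i,l}(x^0+Sz)+\nabla^2f_{i,l}(x^0-Sz)\big)S.
\]
It satisfies $0\preceq J_{i,l}\preceq\beta I$. Its average $\bar J$ over the samples satisfies $\bar J\preceq2I$ and $\|\bar J-S^\top AS\|\le\rho\|S\|^2$.

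We have $g_{i,l}(z)=\big(\int_0^1J_{i,l}(tz)\,dt\big)z$. This gives the first two bounds in \eqref{eq:pointwise}, and also $\|g_{i,l}(z)\|^2\le\beta z^\top g_{i,l}(z)$. Averaging over the samples gives the third bound.

For $d=1$, \eqref{eq:cov} follows from \eqref{eq:pointwise}. Let $d\ge2$ and let $w$ be a unit vector. The function $w^\top g_{i,l}$ is odd, so it has mean zero. The Poincar\'e constant of the sphere of radius $\sqrt d$ is $d/(d-1)\le2$. Hence
\[
\mE\big(w^\top g_{i,l}(z)\big)^2\le2\,\mE\|J_{i,l}(z)w\|^2\le2\beta\,\mE\,w^\top J_{i,l}(z)w.
\]
Averaging gives $w^\top\mE\Gamma(z)w\le4\beta$. In the same way, $\mE(w^\top\bar g(z))^2\le2\mE\|\bar J(z)w\|^2\le8$.

By the divergence theorem, $\mE\,\bar g(z)z^\top$ equals the average of $\bar J$ over the ball of radius $\sqrt d$. This proves \eqref{eq:bias}.
\end{proof}

\subsubsection{\bf Step II}
The second moments in Lemma \ref{lem:moments} are linear in $\beta$, although a single sample can have curvature $\beta$. This is why about $\beta d$ secants suffice.

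\begin{lemma}\label{lem:learn}
Algorithm \ref{alg:learn} takes time $\cO\big(K+\frac{dL}{n\lambda}\ln\frac{16dK}\delta\big)$, where $K=\cO(\ln(2\kappa))$. With probability at least $1-\delta/2$, it returns a $\big(\frac\mu{3\lambda},\,1.1,\,\frac{1.1L}\lambda\big)$-preconditioner.
\end{lemma}

\begin{proof}
The time is $2\sum_kb_k$, and $\sum_k\beta_k\le10L/\lambda$. We show by induction that
\begin{equation}\label{eq:invariant}
\|S_k^\top(A+\lambda_kI)S_k-I\|\le0.1,
\end{equation}
with failure probability at most $\delta/(2K)$ per phase. The case $k=0$ follows from $\lambda_0\ge10L$.

Condition on the earlier phases, assume \eqref{eq:invariant} for $k-1$, and write $S=S_{k-1}$ and $\beta=\beta_k$. Then $\|S\|^2\le1.1/\lambda_{k-1}\le1/\lambda_k$ and $S^\top(A+\rho I)S\preceq1.1I$. Lemma \ref{lem:moments} applies, and $\rho\|S\|^2\le0.01$.

First consider the directions. Apply Lemma \ref{lem:bern} to $z_jz_j^\top$, to $\Gamma(z_j)/\beta$ and to $\bar g(z_j)z_j^\top$. By \eqref{eq:pointwise} and \eqref{eq:cov}, $a=8d$ is valid in all three cases. With $\eta=1/60$, each of the following fails with probability at most $\delta/(8K)$:
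\begin{equation}\label{eq:pool}
\frac1p\sum_jz_jz_j^\top\preceq2I,\qquad
\frac1p\sum_j\Gamma(z_j)\preceq5\beta I,\qquad
\Big\|\frac1p\sum_j\bar g(z_j)z_j^\top-S^\top AS\Big\|\le\frac1{60}+0.01.
\end{equation}

Next condition on directions satisfying \eqref{eq:pool}. The matrix $X$ is the average of $nb_k\ge\beta p$ independent matrices $g_{i,l}(z_j)z_j^\top$, each of norm at most $\beta d$. All nodes contribute equally many terms, so $\mE X=\frac1p\sum_j\bar g(z_j)z_j^\top$. The two averaged second moments are
\[
\frac dp\sum_j\Gamma(z_j)\preceq5\beta dI\qquad\text{and}\qquad\frac1p\sum_j\tr\Gamma(z_j)\,z_jz_j^\top\preceq4\beta dI.
\]
Lemma \ref{lem:bern} with $a=5\beta d$ gives $\|X-\mE X\|\le1/60$, except with probability $\delta/(8K)$. Therefore $C=G+E$, where $G=S^\top(A+\lambda_kI)S$ and $E$ is symmetric with $\|E\|\le0.05$.

The spectrum of $G$ lies in $[0.81,1.1]$. With $Q=\frac12(3I-G)$,
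\[
S_k^\top(A+\lambda_kI)S_k=QGQ-\tfrac12(QGE+EGQ)+\tfrac14EGE.
\]
For $t\in[0.81,1.1]$, we have $|t(3-t)^2/4-1|=(1-t)^2(4-t)/4\le0.03$ and $t(3-t)/2\le1.05$. The left side of \eqref{eq:invariant} is thus at most $0.03+1.05\cdot0.05+0.001<0.1$. This completes the induction.

For $k=K$ we obtain $0.9H^{-1}\preceq A+\lambda I\preceq1.1H^{-1}$. Consequently $\nabla^2F\preceq A+\rho I\preceq1.1H^{-1}$ and $\nabla^2f_{i,l}\preceq LI\preceq(1.1L/\lambda)H^{-1}$. Finally,
\[
0.9H^{-1}\preceq\nabla^2F+(\rho+\lambda)I\preceq(2.01\lambda/\mu)\nabla^2F,
\]
which gives strong convexity with constant $\mu/(3\lambda)$.
\end{proof}

\subsubsection{\bf Step III}
The next lemma follows the analysis of loopless Katyusha \cite{qian}. We include its proof for our sampling scheme.

\begin{lemma}\label{lem:solve}
With probability at least $1-\delta/2$, Algorithm \ref{alg:solve} returns an $\epsilon$-solution in time at most
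\[
m+4bJ=\cO\Big(\Big(m+\sqrt{m\hat L/(n\nu)}+\sqrt{\ell/\nu}\Big)\ln\frac1{\epsilon\delta}\Big).
\]
\end{lemma}

\begin{proof}
After an affine change of variables, we may assume $H=I$ and $x^*=0$. Subtract a constant so that $F(0)=0$. Put $\xi=v-\nabla F(y)$ and $D=F(\tau)-F(y)-\nabla F(y)^\top(\tau-y)$. Expectations below are conditional on the current iterates.

We have $\mE\xi=0$, and $\xi=0$ if $b=m$. If $b<m$, then $M\le2m/b$ and $b^2\ge m\hat L/(n\ell)$. Independence and co-coercivity \cite[Lemma 1]{partI} give
\[
\mE\|\xi\|^2\le\frac1{nbN}\sum_{i,l}\|\nabla f_{i,l}(y)-\nabla f_{i,l}(\tau)\|^2\le\frac{2\hat L}{nb}D\le8\ell\omega D.
\]
By smoothness and Young's inequality,
\begin{equation}\label{eq:descent}
F(x^+)\le F(y)+\theta v^\top(u^+-u)+\frac{\|\xi\|^2}{8\ell}+\frac{5\ell\theta^2}2\|u^+-u\|^2.
\end{equation}
The point $u^+$ minimizes the $(5\theta\ell+\nu)$-strongly convex function
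\begin{equation}\label{eq:prox}
w\mapsto v^\top w+\frac\nu2\|w-y\|^2+\frac{5\theta\ell}2\|w-u\|^2.
\end{equation}
Let $U(u)=\frac\theta2(5\theta\ell+\nu)\|u\|^2$. Comparing the values of \eqref{eq:prox} at $u^+$ and at $0$ yields
\[
\theta v^\top u^++\frac{5\ell\theta^2}2\|u^+-u\|^2+U(u^+)\le\frac{\theta\nu}2\|y\|^2+\frac{5\ell\theta^2}2\|u\|^2.
\]
Moreover, $-\theta u=\theta(0-y)+\omega(\tau-y)+(1-\theta-\omega)(x-y)$. Strong convexity therefore gives
\[
F(y)-\theta\nabla F(y)^\top u\le-\frac{\theta\nu}2\|y\|^2+\omega(F(\tau)-D)+(1-\theta-\omega)F(x).
\]
Substituting these bounds into \eqref{eq:descent}, we obtain
\[
\mE[F(x^+)+U(u^+)]\le\omega F(\tau)+(1-\theta-\omega)F(x)+\Big(1-\frac1{1+5\theta\chi}\Big)U(u).
\]
Since $M\le2\sqrt\chi$, the number $c=M(\omega+\theta/2)$ is at most $1$. Also $1/(1+5\theta\chi)\ge\theta/2$, and
\[
c\,\mE F(\tau^+)=(c-\omega-\theta/2)F(\tau)+(\omega+\theta/2)F(x).
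\]
Hence $\Psi=F(x)+cF(\tau)+U(u)$ satisfies $\mE\Psi^+\le(1-\theta/2)\Psi$. Initially $\Psi\le3F(x^0)$. By Markov's inequality, the output fails to be an $\epsilon$-solution with probability at most $\delta/4$.

By the Chernoff bound, more than $2J/M$ snapshots are taken with probability at most $e^{-J/(3M)}\le\delta/4$. Otherwise the time is at most $m+2bJ+2mJ/M\le m+4bJ$.
\end{proof}

\subsubsection{\bf Step IV}
The branch $m+d$ of $T^*$ uses a different preconditioner, which each node builds from its own samples.

\begin{lemma}\label{lem:envelope}
For quadratic samples, a $(\frac12,3m,3N)$-preconditioner can be found in time $\cO((m+d)\Lambda^2)$ with probability at least $1-\delta/2$.
\end{lemma}

\begin{proof}
Let $A_{i,l}$ be the Hessian of $f_{i,l}$, and let $A$ be the Hessian of $F$. Node $i$ starts with $P_i=m\mu I$ and treats its samples in turn. For sample $l$ it sets $B=0$ and repeats the following test.

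The power method with a random start finds a vector $s$ for which $s^\top(A_{i,l}-B)s/s^\top P_is$ is at least half of its maximum. This takes $\cO(\ln(d/\delta'))$ gradient differences and fails with probability at most $\delta'$ \cite{kw}. If the quotient is below $1$, the node moves to the next sample. Otherwise it puts $y=(A_{i,l}-B)s$ and adds $yy^\top/s^\top y$ to both $B$ and $P_i$.

By the Cauchy--Schwarz inequality, this symmetric rank-one update preserves $0\preceq B\preceq A_{i,l}$. It multiplies $\det P_i$ by
\[
1+\frac{y^\top P_i^{-1}y}{s^\top y}\ge1+\frac{s^\top y}{s^\top P_is}\ge2.
\]
Since $P_i\preceq m\mu I+\sum_lA_{i,l}$, a node performs at most $m+d\log_2(1+\kappa)$ tests. Choose $\delta'$ so that all tests at all nodes succeed with probability $1-\delta/2$. This gives the time bound.

When sample $l$ is finished, $A_{i,l}\preceq B+2P_i\preceq3P_i$, and $P_i$ only grows afterwards. Thus $P=\frac1N\sum_iP_i$ satisfies $P\preceq\mu I+A\preceq2A$, $A\preceq3mP$ and $A_{i,l}\preceq3NP$. Take $H=P^{-1}$.
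\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:upper}]
The identity is a $(\mu,L,L)$-preconditioner, so Lemma \ref{lem:solve} proves (a) if $R=\sqrt\kappa$. Otherwise $dL/(n\lambda)\le(\kappa d/n)^{1/3}$, and Algorithm \ref{alg:learn} takes time $\cO(R\Lambda)$. By Lemma \ref{lem:learn}, $\ell/\nu=3.3\lambda/\mu=\cO(R^2)$ and $\hat L/\nu=3.3\kappa$. Lemma \ref{lem:solve} now proves (a).

For quadratics, Lemmas \ref{lem:solve} and \ref{lem:envelope} give time $\cO((m+d)\Lambda^2)$. The better of this bound and (a) with $\rho=0$ proves (b).
\end{proof}

\begin{remark}[Lipschitz Hessian]
Suppose that $\nabla^2F$ is $L_2$-Lipschitz and $\|x^0-x^*\|\le r_0$. Then the time bound of Theorem \ref{thm:upper}(a) holds with $\rho=L_2r_0$. Indeed, the Lipschitz condition in Assumption \ref{a:near} holds with $A=\nabla^2F(x^0)$ on the ball of radius $r_0$ around $x^0$. In Algorithm \ref{alg:learn}, query $x^0\pm hSz_j$ and divide the differences by $h$, with $h$ small enough to stay inside the ball. In Algorithm \ref{alg:solve}, minimize \eqref{eq:prox} over the ball. All points then lie in the ball, and the proofs are unchanged.
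\end{remark}

\section{Lower Bounds}
Throughout this section, $x^0=0$. We first treat parallel queries to one quadratic, and then place such quadratics on the nodes.

\subsection{Parallel Queries to One Quadratic}
The proof tracks the reciprocal of the squared norm of the right-hand side that remains after the queried directions are eliminated. One batch increases its expectation only slightly. Let $C_0=2\cdot10^6$.

\begin{lemma}\label{lem:wishart}
Let $k\ge1$ and $T\ge a\ge1$ be integers. There is a random quadratic $\phi$ on $\mR^{16kT}$ with the following properties. Its Hessian always has spectrum in $[a^2/(C_0T^2),1]$, and $\phi(0)-\min\phi\le1$. The output $\hat x$ of any algorithm that makes at most $T-1$ adaptive batches of $k$ queries satisfies
\[
\mE\Big[\frac1{\phi(\hat x)-\min\phi}\Big]\le24\,e^{8a/11}.
\]
For $a=1$, the right side is below $50$.
\end{lemma}

\begin{proof}
Put $p_0=16kT$, $s=4ka$ and $D=p_0+s-1\le20kT$. Let $\mathcal W_p$ be the law of $GG^\top$, where $G$ is a standard Gaussian $p\times(p+s-1)$ matrix. Partition $W\sim\mathcal W_{k+p}$ so that $W_{11}$ is $k\times k$. We use three standard facts \cite[Theorems 3.2.10 and 3.2.12]{muirhead}:
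\begin{enumerate}
\item[(i)] $W_{22}-W_{21}W_{11}^{-1}W_{12}$ has law $\mathcal W_p$ and is independent of $(W_{11},W_{21})$.
\item[(ii)] $W_{21}W_{11}^{-1/2}$ is standard Gaussian and independent of $W_{11}$.
\item[(iii)] For fixed nonzero vectors of the right sizes, $\|r\|^2/r^\top W_{11}^{-1}r\sim\chi^2_{p+s}$ and $\|r\|^2/r^\top W^{-1}r\sim\chi^2_s$.
\end{enumerate}

\emph{Reduction.} Take $W=GG^\top\sim\mathcal W_{p_0}$ and a fixed unit vector $r_0$. Consider the cost $\frac12x^\top Wx-r_0^\top x$. Twice its optimality gap is
\[
\cE(x)=(x-W^{-1}r_0)^\top W(x-W^{-1}r_0).
\]
The answer to a query $x$ is determined by $Wx$. Fix the random seed of the algorithm, and count $\hat x$ as a query in batch $T$. By adding queries, we may assume that the first $t$ batches span a space $V_t$ of dimension $kt$.

Eliminate the variables in $V_t$ from the system $Wx=r_0$. This leaves a Schur complement $W_t$ and a right-hand side $r_t$ on $V_t^\perp$. The block inverse formula gives
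\begin{equation}\label{eq:energy}
\min_{x\in V_t}\cE(x)=r_t^\top W_t^{-1}r_t.
\end{equation}
The first $t$ batches determine $r_t$. They also determine $W-W_t$, where $W_t$ is padded with zeros. The next batch is therefore equivalent to $k$ products with $W_t$. By rotation invariance, (i) and induction, the conditional law of $W_t$ given the first $t$ batches is $\mathcal W_{p_0-kt}$.

\emph{One batch.} Condition on the first $t<T$ batches, and rotate the new queries to the first $k$ coordinates of $V_t^\perp$. Write $r_t=(r',r'')$ accordingly, and put $\alpha=\|r'\|^2$, $\zeta=\|r''\|^2$ and $p=p_0-k(t+1)\ge15kT$. In terms of the blocks of $W_t$, we have $r_{t+1}=r''-W_{21}W_{11}^{-1}r'$. By (ii) and (iii), this has the law of
\[
r''+\sqrt{\alpha/Y}\,g,\qquad Y\sim\chi^2_{p+s},\quad g\sim\mathcal N(0,I_p),
\]
with $Y$ and $g$ independent.

For a fixed $w\in\mR^p$, we claim that
\begin{equation}\label{eq:noncentral}
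\mE\|w+g\|^{-2}\le(\|w\|^2+p-4)^{-1}.
\end{equation}
Indeed, $\|w+g\|^2$ is a mixture of $\chi^2_{p+2\Pi}$ laws, where $\Pi$ is Poisson with mean $\|w\|^2/2$. The left side of \eqref{eq:noncentral} is thus $h=\mE(p-2+2\Pi)^{-1}$. Shifting the Poisson index gives $\|w\|^2h=\mE\frac{2\Pi}{p-4+2\Pi}$. Also $(p-4)h\le\mE\frac{p-4}{p-4+2\Pi}$. Adding the two relations proves the claim.

Apply \eqref{eq:noncentral} conditionally on $Y$. The resulting bound is concave in $Y$, so Jensen's inequality gives
\[
\mE\|r_{t+1}\|^{-2}\le\mE\frac1{\zeta+(p-4)\alpha/Y}\le\frac{p+s}{p-4}\cdot\frac1{\alpha+\zeta}\le\Big(1+\frac{8a}{11T}\Big)\|r_t\|^{-2}.
\]
This also holds if $\alpha=0$. In the last step we used $s+4\le8ka$ and $p-4\ge11kT$. Iterating, and using \eqref{eq:energy} and (iii), we get
\begin{equation}\label{eq:reciprocal}
\mE\frac1{\cE(\hat x)}\le s\,\mE\|r_T\|^{-2}\le s\,e^{8a/11}.
\end{equation}

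\emph{Conditioning and scaling.} By (iii), $\mE\,\cE(0)=1/(s-2)\le2/s$. Moreover, $\mE\|G\|\le2\sqrt D$, and the pseudoinverse satisfies $\mE\|G^\dagger\|\le e\sqrt D/(s-1)$ \cite[Propositions 10.1 and 10.2]{hmt}. By Markov's inequality, the event
\[
\cE(0)\le12/s,\qquad\|G\|\le12\sqrt D,\qquad\|G^\dagger\|\le6e\sqrt D/(s-1)
\]
has probability at least $1/2$. Conditioning on it at most doubles the bound \eqref{eq:reciprocal}. On this event the spectrum of $W$ lies in a fixed interval whose endpoints have ratio $(72eD/(s-1))^2\le C_0T^2/a^2$.

Multiplying $W$ and $r_0$ by known constants gives an equivalent query problem. Choose the constants so that the upper endpoint becomes $1$ and the optimality gap becomes $s\cE/12$. The resulting cost is $\phi$.
\end{proof}

\subsection{Quadratic Samples}
\begin{proof}[Proof of Theorem \ref{thm:lower}(a)]
We use three families of instances. If an instance needs fewer than $d$ coordinates, every sample receives the term $\frac\mu2\|x'\|^2$ in the remaining coordinates $x'$.

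\emph{The term $m$.} Let every sample be $\frac\mu2\|x\|^2$. Add $\pm N\mu x_1$, with a random sign, to one uniformly random sample of node $1$. A solution reveals the sign. In $T$ steps this sample is queried with probability at most $T/m$, and otherwise the output is independent of the sign. The success probability is at most $\frac12+\frac T{2m}$, so $T\ge m/2$.

\emph{The cube root.} Let $T\ge a\ge1$ be integers with
\begin{equation}\label{eq:conditions}
C_0T^2\le a^2\kappa,\qquad32T\le d,\qquad32C_0T^3\le a^2\kappa d/n.
\end{equation}
Then $k=\lceil C_0T^2n/(a^2\kappa)\rceil$ satisfies $k\le n$ and $16kT\le d$. Take $\phi$ from Lemma \ref{lem:wishart}. Let all samples on $k$ of the nodes equal $L\phi$, and let the other samples vanish. The cost $F=(kL/n)\phi$ is $\mu$-strongly convex, and each step makes at most $k$ queries to $\phi$. By Markov's inequality, fewer than $T$ steps give an $\epsilon$-solution with probability at most
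\begin{equation}\label{eq:success}
24\,e^{8a/11}\epsilon.
\end{equation}
With $a=1$ and $\epsilon=10^{-3}$, this is below $0.05$. The time is therefore at least $\lfloor c\min\{\sqrt\kappa,(\kappa d/n)^{1/3},d\}\rfloor$ for an absolute constant $c>0$.

\emph{The term $\sqrt{m\kappa/n}$.} Put $T=\lfloor\min\{d/(16m),\sqrt{\kappa/(C_0N)}\}\rfloor$, and suppose $T\ge1$. Take independent copies $\phi_1,\dots,\phi_m$ from Lemma \ref{lem:wishart} with $k=a=1$, acting on disjoint blocks of coordinates. Set $f_{1,l}=L\phi_l$, and let the other samples vanish. Then $F$ is $\mu$-strongly convex.

Suppose the algorithm takes at most $mT/2$ steps. Let $e_l$ be the final gap of $\phi_l$, and let $I_l$ indicate that $f_{1,l}$ is queried fewer than $T$ times. Then $\sum_lI_l\ge m/2$. Fix the other blocks, and stop the algorithm before its $T$-th query to $f_{1,l}$. Lemma \ref{lem:wishart} then gives $\mE[I_l/e_l]\le50$. By the Cauchy--Schwarz inequality, $(m/2)^2\le(\sum_le_l)(\sum_lI_l/e_l)$. Hence $\mE[m/\sum_le_l]\le200$.

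The initial gaps sum to at most $m$, so the success probability is at most $200\cdot10^{-3}<3/4$. The time is therefore at least $mT/2$, which also holds if $T=0$.

The first bound absorbs the losses from rounding in the other two. The maximum of the three is $\Omega(T^*)$.
\end{proof}

\begin{proof}[Proof of Corollary \ref{cor:rate}]
Take $a=\lfloor\gamma/2\rfloor$ and $T=\lfloor c\Phi\rfloor$. For small $c$, \eqref{eq:conditions} holds, and the hypothesis gives $T\ge a$. The probability \eqref{eq:success} is at most $24\epsilon^{7/11}<0.3$. This proves the lower bound.

For the upper bound, note that $b=1$ in Lemma \ref{lem:solve}. The first term of $\Phi$ is attained with $H=I$. The second is attained, up to the factor $\ln(2d\kappa)$, by Lemma \ref{lem:learn} with $\lambda=\mu(\kappa d/(n\gamma))^{2/3}\ge\mu$. For the third, $d+1$ steps determine every local cost.
\end{proof}

\begin{proof}[Proof of Corollary \ref{cor:agree}]
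Put $T=\lfloor\min\{\sqrt{\kappa/C_0},d/(16k)\}\rfloor$. If $T\ge1$, let every sample equal $L\phi$ and apply Lemma \ref{lem:wishart} with $a=1$.
\end{proof}

\subsection{Non-Quadratic Samples}
This part adapts the hidden-direction constructions of \cite{nemirovski,woodworth}.

\begin{proof}[Proof of Theorem \ref{thm:lower}(b)]
At least one step is needed, by the first family above. It therefore suffices to rule out $T-1$ steps for every positive integer $T$ with $32T^2\le\rho/\mu$ and $d\ge T+32T^3\ln(20nT^2)$.

Draw a uniformly random orthonormal frame $u_1,\dots,u_T$. Put $\xi_0=1$ and $\xi_t(x)=u_t^\top x$. For $1\le t\le T$, \emph{constraint $t$} is $\xi_t\ge\xi_{t-1}-1/(2T)$. Let $\mathcal C_0$ and $\mathcal C_1$ consist of the points of norm at most $\sqrt T$ that satisfy the even and the odd constraints, respectively. Let every sample equal
\[
F(x)=\frac\mu2\|x\|^2+\frac\rho4\big(\dist(x,\mathcal C_0)^2+\dist(x,\mathcal C_1)^2\big).
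\]
Assumptions \ref{a:smooth}--\ref{a:near} hold with $A=\mu I$.

Both sets contain $\sum_tu_t$, so $F(x^*)\le\mu T/2\le\rho/(64T)$. Since $0\in\mathcal C_0$ and $u_1\in\mathcal C_1$, we have $F(0)\le\rho/4$. If $\xi_T(x)\le0$, the violations of the constraints sum to at least $1/2$. Constraints of equal parity have orthogonal normals of squared length at most $2$, so $F(x)\ge\rho/(32T)$. The relative gap of such a point is at least $1/(16T)>1/(3\sqrt\kappa)$.

Consider a modified run in which step $t$ is answered using only constraints $1,\dots,t$. With the random seed fixed, its queries at step $t$ depend only on $u_1,\dots,u_{t-1}$. Fix such a query and a parity, and let $t'\in\{t-1,t\}$ have that parity. The projection $y$ of the query onto the corresponding truncated set depends only on $u_1,\dots,u_{t'}$, and $\|y\|\le\sqrt T$. The omitted constraints of that parity involve only $u_j$ with $j>t'$. For each such $j$, concentration on the sphere gives
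\[
\Pr\big(|u_j^\top y|>1/(4T)\big)\le2\exp\big(-(d-T)/(32T^3)\big)\le1/(10nT^2).
\]
If none of these events occurs, $y$ satisfies the omitted constraints and is also the projection onto the full set. There are at most $2nT^2$ events in total. The modified and true runs thus coincide with probability at least $4/5$.

After $T-1$ steps the modified output depends only on $u_1,\dots,u_{T-1}$. By symmetry, it has $\xi_T\le0$ with probability at least $1/2$. The true run therefore succeeds with probability at most $0.7$.
\end{proof}

\section{Decentralized Implementation}\label{sec:network}
Algorithm \ref{alg:learn} uses only $\tO(d)$ directions and inverts no matrix. These two properties allow it to be spread over the network. The matrix products below follow the standard parallel scheme of \cite{ballard}.

\begin{proof}[Proof of Theorem \ref{thm:network}]
The directions and the indices $j$ are drawn from the shared source, so every node knows each communication pattern in advance. Put $h=d+d^2/n^{0.84}$.

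\emph{Routing.} Say that a transfer has load $w$ if every node sends and receives at most $w$ numbers. By K\"onig's edge-coloring theorem, it splits into $w$ partial permutations. We route $d$ of them simultaneously. The transfer then takes $\rt\lceil w/d\rceil$ rounds and $\cO(d)$ extra storage, and a node sends at most $d$ numbers per round. In particular, a vector can be broadcast, or summed over the nodes, in $\cO(\rt\log n)$ rounds by repeated doubling.

\emph{Matrix products.} Fix a bilinear algorithm that multiplies $q\times q$ matrices with $r\le q^{2.38}$ multiplications \cite{cw}. Let $t$ be the largest integer with $r^t\le n$ and $q^t\le d$. After padding, $t$ levels of recursion reduce a $d\times d$ product to $r^t$ products of order $d'=\lceil d/q^t\rceil$. The choice of $t$ gives $(d')^2=\cO(h)$. Each small product is computed by a different node.

Since $r\ge q^2$, every level of the recursion has $\cO(r^t(d')^2)=\cO(nh)$ entries, which we spread evenly. Each entry is a linear combination of $\cO(1)$ entries of the preceding level and is itself used $\cO(1)$ times. This holds both when the small products are formed and when their results are recombined. A product therefore needs $\cO(\log(2n))$ transfers of load $\cO(h)$.

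As $p=\tO(d)$, computing $SZ$, $YZ^\top$, $C$ and $S_k$ takes $\tO(1)$ such products and rearrangements. All phases together use $\tO(\rt\,h/d)$ rounds and $\tO(h)$ storage per node for this purpose.

\emph{Secants.} For one secant, each node must receive a column of $SZ$ and later add a vector to the same column of $Y$. If $n\le d$, give each node at most $\lceil d/n\rceil$ rows of both matrices. The two transfers then have load at most $2d$. If $n>d$, spread the entries evenly, so that each node holds $\cO(p)$ of them. Produce the $nd$ requested copies in $\cO(\log n)$ doubling stages, keeping the copies evenly spread. Each stage has load $\cO(p)$. Reversing the stages performs the additions. Thus each of the $\tO(R)$ parallel secant evaluations costs $\tO(\rt)$ rounds.

\emph{The second stage.} Give each node at most $\lceil d/n\rceil$ columns $s_j$ of $S_K$. Then $Hv=\sum_js_j(s_j^\top v)$ costs one broadcast and one sum. Each of the $J=\tO(R)$ iterations of Algorithm \ref{alg:solve} uses $\cO(1)$ broadcasts and sums. Adding the three costs proves the theorem.
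\end{proof}

\section{Conclusions}
Learned curvature provably accelerates decentralized learning at the per-step budget of a first-order method. It replaces $\sqrt\kappa$ by $(\kappa d/n)^{1/3}$ when the latter is smaller, and for quadratics the resulting time is optimal up to logarithms for all $n,m,d,\kappa$. The gain requires the nodes to query different points. Two questions remain open. We have not shown that the communication bound is optimal, and its term $d/n^{0.84}$ comes from the cost of matrix multiplication. Our time bounds also leave a gap for non-quadratic samples in low dimension.

\end{document}
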